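# The Critical Horizon of Reinforcement Learning with Continuous Actions Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what offline data reveal about policy values when actions are continuous and the behavior policy reacts to a hidden state with arbitrary memory. In place of proxies and completeness conditions, we assume only that logged actions contain unrecorded Gaussian exploration noise of known covariance. For bounded rewards, a distributional Bellman equation gives the sharp bounds on the value of every deterministic policy. For every policy, we show that the confounding error accumulated under discount factor $\gamma$ is controlled by a Rényi divergence of order $1/(1-\gamma)$, which can be computed from the logs. This leads to a sharp phase transition. For logs with regular tails, the identified set is bounded below an explicit critical discount factor and is the whole real line above it. For linear-Gaussian logs with quadratic cost, if the hidden state explains a fraction $f$ of the residual variance of a scalar action, then some policy has a finite guarantee if and only if $1/(1-\gamma)\le 1/f$. We also give a policy learning method whose population regret, for bounded rewards and scalar Gaussian action residuals, is minimax optimal up to a universal constant.

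## 1 Introduction

Many decisions in medicine, pricing and robotics are continuous, and experimenting with them is costly. Offline reinforcement learning (RL) aims to evaluate and improve such decisions from existing records (Levine et al., 2020). If the recorded history contains everything that influenced the actions, the g-formula identifies every policy value (Robins, 1986). What remains is a statistical problem, even when the state is partially observed (Hu and Wager, 2023).

The agent who generated the data often knew more than was recorded. The data then follow a confounded partially observable Markov decision process (POMDP). Logged actions carry information about the hidden state, and a model that predicts the logs perfectly can be wrong about interventions (Ortega et al., 2021).

Work on this problem falls into two groups. The first obtains point identification from proxies (Tennenholtz et al., 2020; Shi et al., 2022; Bennett and Kallus, 2024) or instruments (Xu et al., 2023). Li et al. (2025), our starting point, develop the proxy approach for policy learning with continuous actions and an infinite horizon. They require completeness and regularity conditions on the unobserved state. The second group bounds the value under a sensitivity model. Kallus and Zhou (2020) and Bruns-Smith (2021) treat memoryless confounders, and Namkoong et al. (2020) treat confounding at one decision. Kausik et al. (2024) show that fitted-Q methods can fail badly when confounders have memory. Tan (2023) allows memory and obtains sharp bounds for static strategies with binary treatments over finitely many periods. For a single decision, there are bounds based on partial $R^2$ (Cinelli and Hazlett, 2020), bounds based on divergences (Jin et al., 2022), and bounds for continuous doses (Marmarelis et al., 2023).

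However, these results do not say how far into the future confounded logs with continuous actions remain informative when completeness is in doubt. The sequential sensitivity models bound a ratio of propensities. No such bound holds for the usual behavior policy of continuous control, a Gaussian whose mean depends on the hidden state.

We answer this question for arbitrary hidden states and nonlinear dynamics. There are three contributions. First, we derive the sharp bounds for deterministic policies, and a bound for all policies in which the effective horizon appears as the *order* of a Rényi divergence. Once the exploration noise is known, neither result has a sensitivity parameter. Second, and this is our main result, we locate the exact discount factor at which the logs stop constraining policy values. It is less than one for arbitrarily weak Gaussian confounding. Third, we construct a Bellman equation that gives a guaranteed lower bound on the value, and prove matching upper and lower bounds on regret.

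Several tools come from other fields. Our worst-case models adapt the feedback code of Schalkwijk and Kailath (1966), its interpretation as stabilization of an unstable system (Elia, 2004), and posterior matching (Shayevitz and Feder, 2011). The threshold resembles the data-rate theorem of networked control (Nair and Evans, 2004). The one-step inequality in our upper bound is a form of the weak triangle inequality for Rényi divergence (Mironov, 2017).

## 2 Preliminaries

We consider an infinite-horizon POMDP with actions in $\mathbb R^d$, discount factor $\gamma\in(0,1)$ and effective horizon $T_\gamma=1/(1-\gamma)$. All spaces are standard Borel and all maps are measurable. Let $S_t$ be the hidden state. Let $Y_t$ be what is recorded just before decision $t$, including the observed state, any proxies and the previous reward. The history is $H_t=(Y_0,A_0,\dots,A_{t-1},Y_t)$, and we write $h'=(h,a,y)$ for its one-step extension. The reward is $R_t=r(H_{t+1})$ for a known function $r$.

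A *model* $\mathcal M$ consists of a hidden state space, a law for $(S_0,Y_0)$, a transition kernel $\mathbf P(ds',dy\mid s,h,a)$, and an intended action $\mu(s,h)$. The dependence on $h$ is only a convenience, since the history can be stored in the hidden state. Doing so also makes the conditional independence assumptions of Li et al. (2025) hold automatically.

**Assumption 1 (Exploration noise).** The logged action is $A_t=M_t+\varepsilon_t$, where $M_t=\mu(S_t,H_t)$ and $\varepsilon_t\sim N(0,\Sigma)$ is independent of all variables generated before it. The matrix $\Sigma\succ0$ is known. Neither $M_t$ nor $\varepsilon_t$ is recorded.

Assumption 1 is in force throughout. A known lower bound on the noise covariance suffices, because additional randomness can be absorbed into $M_t$. We rescale actions so that $\Sigma=I$, and write $\varphi$ for the standard Gaussian density.

Let $\beta(ds\mid h)$ be the law of the hidden state given the history under the behavior policy. The initial law factors as $p(dy)\beta(ds\mid y)$, and Bayes' rule gives

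$$p(a\mid h)=\int\varphi(a-\mu(s,h))\,\beta(ds\mid h),\qquad \beta^a(ds\mid h)=\frac{\varphi(a-\mu(s,h))}{p(a\mid h)}\,\beta(ds\mid h),\tag{2.1}$$

$$\int\mathbf P(ds',dy\mid s,h,a)\,\beta^a(ds\mid h)=p(dy\mid h,a)\,\beta(ds'\mid h').\tag{2.2}$$

The kernels $p$ describe the logs. We work at the population level and treat them as known. A model is *compatible* with $p$, written $\mathcal M\in\mathfrak M(p)$, if these identities hold for all $(h,a)$ with some $\beta$. The law of the logs determines $p$ almost everywhere, which suffices for target policies with densities. For other policies we fix a version of $p$, as is usual with continuous treatments. Gaussian convolution is injective, so the law $g(\cdot\mid h)$ of $M_t$ given $H_t=h$ is the same in all compatible models.

A *policy* is any kernel $\pi(da\mid h)$ with a finite second moment at each history. Let $\mathbb E_\pi$ denote expectation when $\pi$ is run in $\mathcal M$. Its value and its identified set are

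$$J_{\mathcal M}(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t,\qquad \mathcal J(\pi)=\Big\{J_{\mathcal M}(\pi):\mathcal M\in\mathfrak M(p),\ \mathbb E_\pi\sum_{t\ge0}\gamma^t|R_t|<\infty\Big\}.$$

Choosing between two compatible models by a hidden initial coin gives a compatible model, so $\mathcal J(\pi)$ is an interval. The *naive value* $J^0(\pi)$ is obtained by drawing $Y_{t+1}$ from $p(\cdot\mid H_t,A_t)$, as the g-formula prescribes.

## 3 Methodology

Section 3.1 gives the sharp bounds for deterministic policies. Section 3.2 bounds the confounding error of all policies, and Section 3.3 uses that bound for policy learning. Proofs are in the Supplementary Material.

### 3.1 Identification Results

Let $Q_{h,a}$ be the quantile function of the hidden propensity $\varphi(a-M)$ when $M\sim g(\cdot\mid h)$. Its Lorenz curve is

$$L_{h,a}(x)=\frac1{p(a\mid h)}\int_0^xQ_{h,a}(\xi)\,d\xi,\qquad 0\le x\le1.$$

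This is an increasing homeomorphism of $[0,1]$, determined by the logs. For a deterministic policy $\pi$ and a family of distribution functions $F(\cdot\mid h)$, define

$$(\mathcal B^\pi F)(c\mid h)=L_{h,a}^{-1}\left(\int F\Big(\frac{c-r(h')}{\gamma}\,\Big|\,h'\Big)\,p(dy\mid h,a)\right),\qquad a=\pi(h).\tag{3.1}$$

**Theorem 3.1 (Identification).** *Let $r$ be bounded and $\pi$ deterministic. The operator $\mathcal B^\pi$ has a unique fixed point $F^\pi$ among families with uniformly bounded support, and*

$$\inf\mathcal J(\pi)=\iint c\,F^\pi(dc\mid y)\,p(dy).$$

*Applying the same formula to $-r$ and changing sign gives $\sup\mathcal J(\pi)$.*

Without confounding, $L_{h,a}$ is the identity and (3.1) is the distributional Bellman operator of Bellemare et al. (2017). With confounding, the entire distribution of the future return is distorted at each step. The distortions compose as trade-off functions do in group privacy (Dong et al., 2022). Theorem 3.1 is the counterpart, for our model, of the sharp finite-horizon bounds of Tan (2023).

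### 3.2 Policy Evaluation

The operator (3.1) does not cover randomized policies, and its dependence on the horizon is implicit. We now give a bound that addresses both points.

A target policy does not see the hidden state, so its actions carry no further information about it. The interventional filter $\tilde\beta$ therefore starts from $\beta$ at time zero and satisfies

$$\int\mathbf P(ds',dy\mid s,h,a)\,\tilde\beta(ds\mid h)=q(dy\mid h,a)\,\tilde\beta(ds'\mid h').\tag{3.2}$$

Under every policy, $q$ is the true conditional law of the next observation. We measure the error of the naive model by

$$K(h,a)=\mathrm{KL}\big(q(\cdot\mid h,a)\,\|\,p(\cdot\mid h,a)\big).$$

For $\lambda\in(0,1)$ and an action distribution $\nu$ with mean $\bar\nu$ and finite second moment, define the *confounding penalty*

$$b_\lambda(h,\nu)=\int\log\frac{p(a\mid h)}{\varphi(a-\bar\nu)}\,\nu(da)+\frac{1-\lambda}{\lambda}\log\left\{(1-\lambda)^{d/2}\int e^{\lambda|a-\bar\nu|^2/2}\,p(a\mid h)\,da\right\}.\tag{3.3}$$

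It involves only the observed action density and requires no deconvolution.

**Theorem 3.2.** *The penalty takes values in $[0,\infty]$. For every compatible model, every policy, every $\lambda\in(0,1)$ and every $T\le\infty$,*

$$\mathbb E_\pi\sum_{t<T}\lambda^tK(H_t,A_t)\le\mathbb E_\pi\sum_{t<T}\lambda^t\,b_\lambda\big(H_t,\pi(\cdot\mid H_t)\big).\tag{3.4}$$

*If $\nu$ is the point mass at $a$, then $b_\lambda(h,\nu)$ is the Rényi divergence of order $1/(1-\lambda)$ of $\beta(\cdot\mid h)$ from $\beta^a(\cdot\mid h)$.*

A memoryless confounder has $\tilde\beta=\beta$, so each step costs at most a Kullback–Leibler divergence, which has order one. With $\lambda=\gamma$, Theorem 3.2 accounts for arbitrary memory by raising the order to $T_\gamma$. Section 4 shows that no lower order suffices.

### 3.3 Policy Learning

The expectations in (3.4) are taken under the unknown model. A Lagrange multiplier $\theta>0$ removes this dependence. Suppose that rewards are bounded above, and shift them so that $r\le0$. For $V\le0$, define

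$$(\mathcal T_\theta^\pi V)(h)=-\theta\,b_\gamma\big(h,\pi(\cdot\mid h)\big)-\theta\int\log\left\{\int e^{-[r(h')+\gamma V(h')]/\theta}\,p(dy\mid h,a)\right\}\pi(da\mid h).\tag{3.5}$$

**Theorem 3.3.** *Let $r\le0$. The iterates of $\mathcal T_\theta^\pi$ from zero decrease to a fixed point $V_\theta^\pi$ with values in $[-\infty,0]$. In every compatible model,*

$$J_{\mathcal M}(\pi)\ge\underline J(\pi):=\sup_{\theta>0}\int V_\theta^\pi(y)\,p(dy).$$

For a policy class $\Pi$, we propose

$$\hat\pi\in\arg\max_{\pi\in\Pi}\underline J(\pi).\tag{3.6}$$

An approximate maximizer adds its optimization error to the regret bounds below.

When rewards and penalties are bounded, (3.5) is a monotone $\gamma$-contraction, so it can be solved by value iteration. It is the discounted risk-sensitive recursion of Hansen and Sargent (1995) with an added action penalty. No bridge function has to be refitted when the policy changes.

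## 4 Theoretical Results

We first locate the critical discount factor for general logs. We then treat linear-Gaussian logs, where the boundary case and the best constant can also be determined, and finally bounded rewards.

**Assumption 2 (Regular tails).**

(i) There are a function $\bar a(h)$ and a number $v\ge1$ such that, uniformly in $h$,
$$\lim_{x\to\infty}x^{-2}\log p\big(|A_t-\bar a(h)|>x\mid h\big)=-\frac1{2v}.$$

(ii) There are $k\ge1$ and $c_1,c_2,x_1>0$ such that, for all $(h,a)$ and $x\ge x_1$, both $p(R_t>x\mid h,a)$ and $p(R_t<-x\mid h,a)$ lie in $[e^{-c_2x^k},e^{-c_1x^k}]$.

Both conditions concern only the logs. The number $v$ compares the tail of the logged action with that of the exploration noise. A bounded mean reward with Gaussian noise has $k=2$, and one with Laplace noise has $k=1$.

**Theorem 4.1 (Critical discount factor).** *Suppose Assumption 2 holds, and let $\pi$ satisfy $\sup_h\int|a-\bar a(h)|^2\pi(da\mid h)<\infty$.*

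*(a) If $\gamma<v^{-1/k}$, then $\mathbb E_\pi\sum_t\gamma^t|R_t|$ is bounded uniformly over $\mathfrak M(p)$. In particular, $\mathcal J(\pi)$ is bounded.*

*(b) If $\gamma>v^{-1/k}$, then $\mathcal J(\pi)=\mathbb R$.*

The theorem applies to each law of the logs separately, and does not involve how fast the logs mix. It covers perfect behavior cloning, $\pi(da\mid h)=p(a\mid h)\,da$. Above the threshold, even that policy can have any value.

**Assumption 3 (Gaussian action residuals).** The density $p(a\mid h)$ is that of $N(\bar a(h),\Omega)$ for a fixed matrix $\Omega\succeq I$.

Assumption 2(i) then holds with $v$ the largest eigenvalue of $\Omega$. Write $\tau^2=v-1$ and $U_t=A_t-\bar a(H_t)$. The penalty is finite exactly when $\lambda v<1$. In that case, with $u=\bar\nu-\bar a(h)$, Gaussian integration gives

$$b_\lambda(h,\nu)=\tfrac12u^\top G_\lambda u+\tfrac12\operatorname{tr}\{(I-\Omega^{-1})\operatorname{Cov}(\nu)\}-\tfrac12\log\det\Omega-\frac{1-\lambda}{2\lambda}\log\det\frac{I-\lambda\Omega}{1-\lambda},\tag{4.1}$$

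where $G_\lambda=(I-\Omega^{-1})(I-\lambda\Omega)^{-1}$. The penalty is thus a quadratic behavior regularizer, of the kind used by Fujimoto and Gu (2021).

A scalar example explains the threshold. Let a hidden coordinate evolve as
$$s_{t+1}=\sqrt v\,s_t+\tau U_t/\sqrt v,\qquad M_t=\bar a(H_t)-\tau s_t,\qquad s_0\sim N(0,1).$$
Under the behavior policy, $s_{t+1}=(s_t+\tau\varepsilon_t)/\sqrt v$ is stable, and the residuals $U_t$ are independent $N(0,v)$ variables. Under a policy that cannot see $s_t$, its variance is at least $v^t$. What looks like extra white noise in the actions may therefore be the effort of stabilizing a hidden unstable mode.

**Assumption 4 (Linear-Gaussian logs).** Assumption 3 holds, $Y_0$ is Gaussian, and the logs have the innovations form
$$\bar a(H_t)=C_1z_t,\qquad Y_{t+1}=C_2z_t+C_3U_t+C_4\eta_{t+1},\qquad z_{t+1}=C_0z_t+C_5U_t+C_6\eta_{t+1}.$$
Here $z_0$ is linear in $Y_0$, $\eta_{t+1}$ is standard Gaussian under $p(\cdot\mid h,a)$, $C_4$ is invertible, and $C_0$ has spectral radius at most one. The reward is a negative definite quadratic form in $(A_t,Y_{t+1})$.

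Only the logs are assumed linear. The compatible models remain arbitrary.

**Theorem 4.2.** *Suppose Assumption 4 holds.*

*(a) There is a policy with $\inf_{\mathcal M\in\mathfrak M(p)}J_{\mathcal M}(\pi)>-\infty$ if and only if $\gamma v\le1$. If $\gamma v>1$, then even $\inf_{\mathcal M}\sup_\pi J_{\mathcal M}(\pi)=-\infty$.*

*(b) If $\gamma v<1$, the matrix $G_\gamma$ is optimal. That is, suppose a symmetric matrix $G'$ and a constant $c$ satisfy*
$$\mathbb E_\pi\sum_{t<T}\gamma^tK(H_t,A_t)\le\mathbb E_\pi\sum_{t<T}\gamma^t\big(\tfrac12U_t^\top G'U_t+c\big)$$
*for all compatible models, deterministic policies and $T$. Then $G'\succeq G_\gamma$.*

For a scalar action, $f=(v-1)/v$ is the fraction of residual action variance explained by the hidden state, and the condition in (a) reads $T_\gamma\le1/f$. Equivalently, $\gamma\le e^{-2I}$, where $I=\frac12\log v$ is the conditional mutual information between $S_t$ and $A_t$ given $H_t$.

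With bounded rewards the value cannot diverge, but the loss of information persists.

**Proposition 4.1.** *Suppose Assumption 3 holds with $v>1$. Let $q^\dagger(dy\mid h,a)$ be any kernel with $q^\dagger\le e^cp$. If $\delta>0$ and the positive integers $T,N$ satisfy $v^T\ge2(cN+1)/\delta^2$, then some compatible model has the following property. Under every policy, the law of $H_{T+N}$ is within total variation distance $\delta$ of the law obtained by using $p$ for $T$ transitions and $q^\dagger$ for the next $N$.*

After a delay of order $\log N/\log v$, the system can thus follow essentially arbitrary dynamics for $N$ steps. The last theorem quantifies the cost of confounding at every horizon. For rewards in $[-1,0]$, say that a policy has *span at most* $B\in[1,T_\gamma]$ if its naive value function differs by at most $B$ between any two histories of equal length. One can always take $B=T_\gamma$.

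**Theorem 4.3 (Regret).** *Let rewards lie in $[-1,0]$.*

*(a) Suppose $\pi$ has span at most $B$ and $\sup_hb_\gamma(h,\pi(\cdot\mid h))\le\bar b<\infty$. In every compatible model,*
$$|J_{\mathcal M}(\pi)-J^0(\pi)|\le6T_\gamma\sqrt{B\bar b}.$$
*If $\pi\in\Pi$, the policy in (3.6) satisfies $J_{\mathcal M}(\pi)-J_{\mathcal M}(\hat\pi)\le12T_\gamma\sqrt{B\bar b}$.*

*(b) Let $d=1$, $\gamma\ge1/2$ and $0<\tau\le1$. Let $\Pi_1$ consist of the policies with $\int|a-\bar a(h)|^2\pi(da\mid h)\le1$ for all $h$. Let $\mathcal P$ consist of the logs that satisfy Assumption 3 with $\Omega=1+\tau^2$ and give every policy in $\Pi_1$ span at most $B$. Then, up to universal constants,*
$$\sup_{p\in\mathcal P}\ \inf_{\pi'}\ \sup_{\mathcal M\in\mathfrak M(p)}\ \sup_{\pi\in\Pi_1}\big\{J_{\mathcal M}(\pi)-J_{\mathcal M}(\pi')\big\}\asymp T_\gamma\min\big\{1,\tau\sqrt{BT_\gamma}\big\}.$$
*The infimum is over all policies, and (3.6) with $\Pi=\Pi_1$ attains this order.*

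Part (a) restricts only the comparator, so $\Pi$ may contain heavily confounded policies. The lower bound in (b) holds when $p$ is known exactly, and hence at every sample size.

## 5 Application to a Synthetic Environment

Consider the simulation environment of Li et al. (2025), without the clipping of actions. The behavior policy is $N(-S_t/3,\,0.4^2)$. The hidden state receives fresh noise of variance $0.1^2$, and is measured through two channels with noise variances $1$ and $0.3^2$.

For $t\ge1$, the law of $S_t$ given the history is Gaussian with precision $100+1+100/9\approx112.1$. Hence $\tau^{-2}\approx9\times0.16\times112.1\approx161.4$. The initial hidden state is bounded and contributes a finite penalty. The penalty is therefore finite for effective horizons up to about $162$.

Their experiments use $T_\gamma=10$, where $G_\gamma\approx0.065$. At that horizon, moving the mean action by one exploration standard deviation adds about $0.033$ nats per step to the right side of (3.4). This bound holds whether or not the proxies are complete.

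## 6 Discussion

We have shown that confounded logs with continuous actions have a critical horizon, which can be read from the logs once the exploration noise is known. Below it, policy values can be bounded without proxies. Above it, a finite guarantee requires further assumptions on the hidden system, such as those of proximal methods.

Several questions remain. First, our results concern the population law of the logs. Estimating $p$ adds a statistical error that we have not analyzed. Second, the sharp endpoints are known only for deterministic policies, and Theorem 4.1 leaves the boundary case open. Finally, the observable form (3.3) requires unclipped actions and a known lower bound on the Gaussian noise.

## Supplementary Material

We use data processing, the chain rule and Pinsker's inequality for KL divergence. We also use the Donsker–Varadhan inequality (Dupuis and Ellis, 1997): for probability measures $P,Q$ and $f$ bounded below,

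$$\int f\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^f\,dP.\tag{DV}$$

For bounded $f$, equality holds when $dQ\propto e^f dP$. We abbreviate $K_t=K(H_t,A_t)$.

### A. Construction of compatible models

Given a law $P$ and a real function $f$, let $Q_f$ be the quantile function of $f$ under $P$. To *sort $P$ by $f$* is to use the kernel $\xi\mapsto P(\cdot\mid f=Q_f(\xi))$ on $(0,1)$. Its average over uniform $\xi$ is $P$, and for almost every $\xi$ it is concentrated on $\{f=Q_f(\xi)\}$. By disintegration of kernels, it can be chosen measurably in any parameters.

**Lemma A.1.** *Let the kernels $\kappa$ and $\Lambda$ satisfy*
$$\int_0^1\kappa(dm\mid\xi,h)\,d\xi=g(dm\mid h),\qquad\int_0^1\Lambda(dy,d\xi'\mid\zeta,h,a)\,d\zeta=p(dy\mid h,a)\,d\xi'.$$
*Take $\xi_0$ uniform and independent of $Y_0\sim p$. Use the hidden state $(\xi_t,M_t)$, with $M_t\sim\kappa(\cdot\mid\xi_t,H_t)$. After action $a$ at history $h$, set*
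$$\zeta_t=\frac1{p(a\mid h)}\int_0^{\xi_t}\!\int\varphi(a-m)\,\kappa(dm\mid\xi,h)\,d\xi,\tag{A.1}$$
*and draw $(Y_{t+1},\xi_{t+1})$ from $\Lambda(\cdot\mid\zeta_t,h,a)$. This model is compatible with $p$.*

*Proof.* Put $\beta(d\xi,dm\mid h)=d\xi\,\kappa(dm\mid\xi,h)$. Then (2.1) holds. The right side of (A.1) is the continuous distribution function of $\xi_t$ under $\beta^a$, evaluated at $\xi_t$. Thus $\zeta_t$ is uniform under $\beta^a$, and (2.2) follows. ∎

The map $\xi_t\mapsto\zeta_t$ is the integral of a positive function, so preimages of null sets are null. Exceptional ranks in the sorting construction can therefore be ignored.

An *idle step* draws $M_t\sim g(\cdot\mid H_t)$ and $Y_{t+1}\sim p(\cdot\mid H_t,A_t)$ without using other hidden variables. Idle steps preserve compatibility.

**Lemma A.2.** *Under Assumption 3, put $\Gamma=\Omega-I$. Suppose $s_t\sim N(0,I_d)$ under $\beta(\cdot\mid h)$ and $M_t=\bar a(h)-\Gamma^{1/2}s_t$. Then (2.1) holds, and*
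$$w_t=\Omega^{1/2}s_t+\Omega^{-1/2}\Gamma^{1/2}U_t$$
*is standard Gaussian under $\beta^a$ for every $a$.*

*Proof.* We have $U_t=-\Gamma^{1/2}s_t+\varepsilon_t\sim N(0,\Omega)$. Given $U_t$, the law of $s_t$ is $N(-\Omega^{-1}\Gamma^{1/2}U_t,\Omega^{-1})$. ∎

A *silent step* uses this $M_t$, sets $s_{t+1}=w_t$, and draws $Y_{t+1}$ from $p$ without using $s_t$. Silent steps preserve compatibility. Start from $s_0\sim N(0,I_d)$, independent of $Y_0$, and take $T$ silent steps. Then $s_T$ is standard Gaussian under $\beta(\cdot\mid H_T)$. Under any policy, in contrast, $(H_T,A_T)$ has its naive law and is independent of $s_0$, and

$$s_T=\Omega^{T/2}s_0+\sum_{t<T}\Omega^{(T-t-2)/2}\,\Gamma^{1/2}U_t.\tag{A.2}$$

Whenever we use silent steps, all later intended actions are drawn afresh from $g$. Later actions then do not change the filter of $s_T$.

### B. Proof of Theorem 3.1

*Fixed point.* Measure the distance between two families by the supremum, over histories and ranks, of the difference of their quantile functions. This makes the families with uniformly bounded support a complete metric space. The distance is at most $\delta$ exactly when
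$$F(c-\delta\mid h)\le F'(c\mid h)\le F(c+\delta\mid h)\quad\text{for all }c,h.$$
The operator $\mathcal B^\pi$ is monotone and turns a shift by $\delta$ into a shift by $\gamma\delta$. It is therefore a $\gamma$-contraction.

*Validity.* Fix a compatible model. Let $f(s)$ be the probability that the return of $\pi$, started from $(s,h)$, is at most $c$. Put $F^{\mathcal M}(c\mid h)=\int f\,d\beta$ and $a=\pi(h)$.

Among functions with values in $[0,1]$ and a given $\beta$-integral, the $\beta^a$-integral is smallest when the mass is placed where $d\beta^a/d\beta$ is smallest. Together with (2.2), this gives
$$L_{h,a}\big(F^{\mathcal M}(c\mid h)\big)\le\int f\,d\beta^a=\int F^{\mathcal M}\Big(\frac{c-r(h')}\gamma\,\Big|\,h'\Big)\,p(dy\mid h,a).$$
Thus $F^{\mathcal M}\le\mathcal B^\pi F^{\mathcal M}$. Iterating yields $F^{\mathcal M}(c\mid h)\le F^\pi(c+C\gamma^j\mid h)$ for a constant $C$ and all $j$. By right continuity $F^{\mathcal M}\le F^\pi$, which gives the lower bound on the value.

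*Sharpness.* Fix $T$. Let $F_T$ be the distribution function of the constant zero, and put $F_t=\mathcal B^\pi F_{t+1}$ for $t<T$. Use Lemma A.1 at times $t<T$, followed by idle steps, with these choices:

- $\kappa$ sorts $g(\cdot\mid h)$ by $\varphi(\pi(h)-m)$;
- $\Lambda$ sorts $p(dy\mid h,a)\,d\xi'$ by $r(h')+\gamma F_{t+1}^{-1}(\xi'\mid h')$.

We claim that, for every $h$ and $\beta(\cdot\mid h)$-almost every hidden state, the return of $\pi$ from time $t$ until time $T$ equals $F_t^{-1}(\xi_t\mid h)$ almost surely. This is trivial for $t=T$.

Suppose the claim holds at $t+1$, and let $a=\pi(h)$. Then $\zeta_t=L_{h,a}(\xi_t)$. By (3.1), the function sorted by $\Lambda$ has distribution function $L_{h,a}\circ F_t(\cdot\mid h)$. Under $\beta^a$, the induction hypothesis and (2.2) show that the return equals this function. It therefore equals
$$\big(L_{h,a}\circ F_t(\cdot\mid h)\big)^{-1}\big(L_{h,a}(\xi_t)\big)=F_t^{-1}(\xi_t\mid h).$$
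Since $\beta$ and $\beta^a$ have the same null sets, the claim follows.

The truncated return thus has law $F_0(\cdot\mid Y_0)$. Both the truncation error and the distance from $F_0$ to $F^\pi$ are $O(\gamma^T)$. Let $T\to\infty$. ∎

### C. Proof of Theorem 3.2

Fix $h$ and $\nu$, and write $m=\mu(s,h)$. Define
$$\ell(a,s)=\log\frac{d\beta}{d\beta^a}(s)=\log\frac{p(a\mid h)}{\varphi(a-m)},\qquad\bar\ell(s)=\int\ell(a,s)\,\nu(da).$$
The Gaussian mixture $p(\cdot\mid h)$ satisfies $-C_h(1+|a|^2)\le\log p(a\mid h)\le\log\varphi(0)$. Hence $\ell$ has a $\nu$-integrable lower bound that does not depend on $s$. This justifies the exchanges of integrals below.

Expanding the square gives
$$\bar\ell(s)=\int\log\frac{p(a\mid h)}{\varphi(a-\bar\nu)}\,\nu(da)+\tfrac12|m-\bar\nu|^2.$$
Also,
$$(1-\lambda)^{d/2}\int e^{\lambda|a-\bar\nu|^2/2}\varphi(a-m)\,da=\exp\Big\{\frac{\lambda\,|m-\bar\nu|^2}{2(1-\lambda)}\Big\}.$$
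Integrating the last identity against $\beta$ and comparing with (3.3), we obtain

$$b_\lambda(h,\nu)=\frac{1-\lambda}\lambda\log\int\exp\Big\{\frac\lambda{1-\lambda}\,\bar\ell\Big\}\,d\beta.\tag{C.1}$$

For $\nu$ a point mass, this is the stated Rényi divergence. In general, Jensen's inequality gives $b_\lambda\ge\int\mathrm{KL}(\beta\|\beta^a)\,\nu(da)\ge0$.

Now let $D(h)=\mathrm{KL}(\tilde\beta(\cdot\mid h)\|\beta(\cdot\mid h))$. Equations (2.2) and (3.2) apply the same kernel to $\beta^a$ and to $\tilde\beta$. Data processing and the chain rule give
$$K(h,a)+\int D(h')\,q(dy\mid h,a)\le\mathrm{KL}(\tilde\beta\|\beta^a)=D(h)+\int\ell(a,\cdot)\,d\tilde\beta.$$
By (DV) and (C.1),
$$\int\bar\ell\,d\tilde\beta\le\frac{1-\lambda}\lambda D(h)+b_\lambda(h,\nu).$$
Take $\nu=\pi(\cdot\mid h)$, average over the action and then over the history. This yields

$$\mathbb E_\pi K_t+\mathbb E_\pi D(H_{t+1})\le\lambda^{-1}\,\mathbb E_\pi D(H_t)+\mathbb E_\pi b_\lambda\big(H_t,\pi(\cdot\mid H_t)\big).\tag{C.2}$$

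We have $D(H_0)=0$. If the right side of (3.4) is finite, induction shows that all terms in (C.2) are finite for $t<T$. Multiply by $\lambda^t$ and sum over a finite range of $t$. The terms involving $D$ telescope to a nonnegative term on the left, which we discard. Monotone convergence covers $T=\infty$. ∎

### D. Proof of Theorem 3.3

The operator is monotone, and $\mathcal T_\theta^\pi0\le0$ because $r\le0$ and $b_\gamma\ge0$. The iterates therefore decrease. By monotone convergence their limit $V$ is a fixed point. Write $b_t=b_\gamma(H_t,\pi(\cdot\mid H_t))$. Equation (3.5) gives $V(H_t)\le-\theta b_t$.

We may assume $\int V(y)\,p(dy)>-\infty$. We show by induction on $T$ that $\mathbb E_\pi b_t$ and $\mathbb E_\pi K_t$ are finite for $t<T$, and that

$$\int V(y)\,p(dy)\le\mathbb E_\pi\Big[\sum_{t<T}\gamma^t(R_t+\theta K_t-\theta b_t)+\gamma^TV(H_T)\Big].\tag{D.1}$$

The case $T=0$ is an identity. If the claim holds at $T$, then $\mathbb E_\pi V(H_T)>-\infty$. Hence $\mathbb E_\pi b_T<\infty$, and Theorem 3.2 gives $\mathbb E_\pi K_T<\infty$. Applying (DV) inside the fixed point equation gives
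$$\mathbb E_\pi V(H_T)\le\mathbb E_\pi\big[R_T+\theta K_T-\theta b_T+\gamma V(H_{T+1})\big],$$
which proves the claim at $T+1$.

By (3.4) and $V\le0$, the right side of (D.1) is at most $\mathbb E_\pi\sum_{t<T}\gamma^tR_t$. Let $T\to\infty$ and take the supremum over $\theta$. ∎

### E. Proof of Theorem 4.1

Constants in this proof do not depend on the model, the history, $t$ or $T$.

**Part (a).** Choose $\lambda$ with $\gamma^k<\lambda<1/v$, and take $\nu=\pi(\cdot\mid h)$. The first term of (3.3) is at most $\frac12\operatorname{tr}\operatorname{Cov}(\nu)$, since $p(a\mid h)\le\varphi(0)$. The second is uniformly bounded by Assumption 2(i), since $|\bar\nu-\bar a(h)|$ is bounded. Theorem 3.2 therefore gives $\mathbb E_\pi K_t\le C\lambda^{-t}$.

By Assumption 2(ii), $\int e^{c_1|r(h')|^k/2}p(dy\mid h,a)$ is uniformly bounded. Then (DV) gives $\mathbb E_\pi|R_t|^k\le C'\lambda^{-t}$, so $\mathbb E_\pi|R_t|\le C''\lambda^{-t/k}$. This is summable against $\gamma^t$.

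**Part (b).** Here $v>1$. Put $\tau^2=v-1$.

*Step 1: the tail of the intended action.* Let $N=|M-\bar a(h)|$, where $M\sim g(\cdot\mid h)$, and let $A=M+\varepsilon$. We claim that, uniformly in $h$,

$$\log P(N>x)=-\frac{x^2}{2\tau^2}+o(x^2).\tag{E.1}$$

Put $y=vx/\tau^2=x+x/\tau^2$. The component $Z$ of $\varepsilon$ in the direction of $M-\bar a(h)$ is standard Gaussian given $M$, so
$$P(|A-\bar a(h)|>y)\ge P(N>x)\,P(Z>x/\tau^2).$$
The left side is $\exp\{-vx^2/(2\tau^4)+o(x^2)\}$. This proves the upper bound in (E.1).

For the lower bound, fix a small $\delta>0$. The function $n\mapsto n^2/\tau^2+(y-n)_+^2$ on $[0,\infty)$ has its unique minimum $y^2/v$ at $n=x$. Partition $[0,y]$ into a fixed, sufficiently large number of equal intervals, and apply the upper bound just proved on each interval and on $(y,\infty)$. For some $c_\delta>0$ and all large $x$, this gives
$$P\big(N+|\varepsilon|>y,\ |N-x|>\delta x\big)\le\exp\{-y^2/(2v)-c_\delta x^2\}.$$
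Since $|A-\bar a(h)|\le N+|\varepsilon|$, Assumption 2(i) now implies
$$P\big(N\ge(1-\delta)x\big)\,P\big(|\varepsilon|>y-(1+\delta)x\big)\ge\exp\{-y^2/(2v)-o(x^2)\}.$$
Take logarithms, let $x\to\infty$ and then $\delta\to0$. This proves (E.1).

*Step 2: the model.* Fix $T$ and use Lemma A.1, with $\kappa$ sorting $g$ by $-|m-\bar a(h)|$. For $t<T$, draw $Y_{t+1}$ from $p$ and set $\xi_{t+1}=\zeta_t$. At time $T$, sort $p(dy\mid h,a)$ by $\min\{r(h'),0\}$, using rank $\zeta_T$, and draw $\xi_{T+1}$ afresh. Later steps are idle. Under $\pi$, the pair $(H_T,A_T)$ is independent of $\xi_0$.

*Step 3: exponential growth.* Write $X_t=\log(1/\xi_t)$ and $U_t=A_t-\bar a(H_t)$, and fix a small $\delta>0$. If $X_t$ is large, (E.1) shows that almost all ranks below $\xi_t$ give $|m-\bar a(H_t)|\ge(1-\delta)\tau\sqrt{2X_t}$. The medians of $N$ are bounded by some $n_0$, so
$$p(A_t\mid H_t)\ge\tfrac12\varphi(0)\,e^{-(|U_t|+n_0)^2/2}.$$
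Substituting both bounds into (A.1) gives
$$\log\frac1{\zeta_t}\ge X_t+\tfrac12\Big((1-\delta)\tau\sqrt{2X_t}-|U_t|\Big)_+^2-\tfrac12(|U_t|+n_0)^2-\log2.$$
Choose $\rho$ with $\gamma^{-k}<\rho<v$, and then $\delta$ with $1+(1-\delta)^2\tau^2>\rho$. There is a constant $C$ such that

$$X_t\ge C(1+|U_t|^2)\quad\Longrightarrow\quad\log(1/\zeta_t)\ge\rho X_t.\tag{E.2}$$

By Chebyshev's inequality and a union bound, there is a $C'$ such that $|U_t|\le C'(t+1)$ for all $t\le T$ with probability at least $1/2$. Since $\rho>1$, we can choose $x^*$ with $\rho^tx^*\ge C\{1+C'^2(t+1)^2\}$ for all $t$.

With probability at least $e^{-x^*}/2$, these bounds on $U_t$ hold and $X_0\ge x^*$. On that event, induction with (E.2) gives $\log(1/\zeta_T)\ge\rho^{T+1}x^*$. For large $T$, the lower tail bound in Assumption 2(ii) then gives $R_T\le-c\rho^{T/k}$ with $c>0$.

*Step 4: the value.* Whenever $R_T\ge0$, the observation is drawn from $p$ conditioned on $r\ge0$. By Assumption 2(ii), this event has probability bounded away from zero, so $\mathbb E_\pi\max(R_T,0)$ is bounded. At every other time, the observation is drawn from $p$ and $\mathbb E_\pi|R_t|$ is bounded. Also $\mathbb E_\pi|R_T|<\infty$, by the argument of part (a) with any $\lambda<1/v$.

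The value is therefore finite and at most $C''-c'(\gamma\rho^{1/k})^T$, which tends to $-\infty$. Applying the construction to $-r$ gives values tending to $+\infty$. Since $\mathcal J(\pi)$ is an interval, it equals $\mathbb R$. ∎

### F. Proof of Theorem 4.2

**Part (a), sufficiency.** Let $\gamma v\le1$ and use behavior cloning, so that $U_t\sim N(0,\Omega)$. Put $\lambda_t=\gamma(1-2^{-t-1})$. Then $I-\lambda_t\Omega\succeq2^{-t-1}I$, and (4.1) with $u=0$ gives $b_{\lambda_t}=O(t+1)$.

Apply (C.2) at time $t$ with $\lambda_t$, multiply by $\lambda_0\cdots\lambda_t$, and sum. The terms involving $D$ telescope. Since $\lambda_0\cdots\lambda_t\asymp\gamma^t$, the sum $\sum_t\gamma^t\mathbb E_\pi K_t$ is bounded uniformly over compatible models.

By (DV), $\mathbb E_\pi|\eta_{t+1}|^2\le4\mathbb E_\pi K_t+C$. The discounted second moments of $(U_t,\eta_{t+1})$ are thus uniformly summable. Because $\sqrt\gamma\,C_0$ is stable, Young's convolution inequality gives the same for $z_t$, and hence for $(A_t,Y_{t+1})$.

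**Part (a), necessity.** Let $e$ be a unit eigenvector of $\Omega$ with eigenvalue $v$. Take $T$ silent steps. Use $e^\top s_T$ as the first coordinate of $\eta_{T+1}$, draw the other coordinates afresh, and continue with idle steps. This model is compatible.

By (A.2), under every policy $e^\top s_T$ has conditional variance $v^T$ given $(H_T,A_T)$. Since $C_4$ is invertible, $\mathbb E_\pi|Y_{T+1}|^2\ge cv^T$. Hence $\sup_\pi J_{\mathcal M}(\pi)\le-c'(\gamma v)^T$, which tends to $-\infty$ if $\gamma v>1$.

**Part (b).** Fix $u\in\mathbb R^d$ and put $\Theta=(\gamma\Omega)^{1/2}$. With $w_t$ from Lemma A.2 and fresh standard Gaussian vectors $n_t$, define
$$s_{t+1}=\Theta w_t+(I-\Theta^2)^{1/2}n_t,\qquad\chi_t=(I-\Theta^2)^{1/2}w_t-\Theta n_t.$$
This transformation is orthogonal. Choose a unit vector $e$ with $e^\top G_\gamma^{1/2}u=|G_\gamma^{1/2}u|$. Use $e^\top\chi_t$ as the first coordinate of $\eta_{t+1}$, and draw the others afresh. By Lemma A.2 the model is compatible.

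Run the deterministic policy $U_t=\gamma^{-t/2}u$. The vectors $\omega_t=\gamma^{t/2}\mathbb E_\pi w_t$ satisfy
$$\omega_{t+1}=\gamma\Omega\,\omega_t+\Omega^{-1/2}\Gamma^{1/2}u.$$
Since $\gamma v<1$, they converge, and
$$\gamma^{t/2}\,\mathbb E_\pi\chi_t\to(I-\gamma\Omega)^{-1/2}\Omega^{-1/2}\Gamma^{1/2}u=G_\gamma^{1/2}u.$$
The KL divergence of a law from the standard Gaussian is at least half the squared norm of its mean. With Jensen's inequality, this gives $\liminf_t\gamma^t\mathbb E_\pi K_t\ge\frac12u^\top G_\gamma u$.

Divide the assumed inequality by $T$ and let $T\to\infty$. We obtain $u^\top G_\gamma u\le u^\top G'u$. ∎

### G. Proof of Proposition 4.1

Take $T$ silent steps. Let $e$ be a unit top eigenvector of $\Omega$ and put $x=\sqrt{2(cN+1)}$. Raise a hidden flag if $|e^\top s_T|>x$.

Under $\beta$, the flag has probability $\phi_T\le e^{-x^2/2}=e^{-cN-1}$. Under any policy, (A.2) shows that its conditional probability given $H_T$ is at least $1-xv^{-T/2}\ge1-\delta$.

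During the next $N$ transitions, draw the observation from $q^\dagger$ if the flag is raised, and from
$$\frac{p-\phi_tq^\dagger}{1-\phi_t}$$
otherwise. Here $\phi_{t+1}=\phi_t\,(dq^\dagger/dp)(Y_{t+1})$, using a version of the density bounded by $e^c$. Since $\phi_te^c\le e^{-1}$ for $t<T+N$, both are probability kernels.

Their mixture with weights $\phi_t$ and $1-\phi_t$ is $p$, and $\phi_{t+1}$ is the Bayes update of the flag probability. Continuing with idle steps therefore gives a compatible model. Under any policy it follows $q^\dagger$ whenever the flag is raised, which proves the bound. ∎

### H. Proof of Theorem 4.3

**A comparison inequality.** Let $q$ be any observation kernel. Write $\mathbb E^q$ and $J^q$ for the expectation and value under $(\pi,q)$. Define $K_t$ from $q$ as before, and put $\mathcal K=\mathbb E^q\sum_t\gamma^tK_t$. We claim that

$$|J^q-J^0(\pi)|\le6\sqrt{BT_\gamma\mathcal K}.\tag{H.1}$$

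Let $n=\lfloor B\rfloor\ge B/2$. Since $n\le T_\gamma$, we have $\gamma^{n-1}\ge1/e$ and $1-\gamma^n\ge n/(eT_\gamma)$. With $V^0$ the naive value function, put
$$Z_j=\sum_{i<n}\gamma^iR_{jn+i}+\gamma^nV^0(H_{(j+1)n}).$$
Telescoping gives $J^q-J^0(\pi)=\sum_j\gamma^{jn}\,\mathbb E^q[Z_j-V^0(H_{jn})]$.

The variable $Z_j$ lies in an interval of length $2B$, and its naive conditional mean given $H_{jn}$ is $V^0(H_{jn})$. Let $k_j=\mathbb E^q\sum_{i<n}K_{jn+i}$, so that $\sum_j\gamma^{jn}k_j\le e\mathcal K$. Pinsker's inequality, the chain rule and Cauchy–Schwarz give
$$|J^q-J^0(\pi)|\le\sqrt2B\sum_j\gamma^{jn}\sqrt{k_j}\le\sqrt2B\sqrt{\frac{e\mathcal K}{1-\gamma^n}}\le2e\sqrt{BT_\gamma\mathcal K}.$$
This proves (H.1).

**Part (a).** For the true kernel $q$, Theorem 3.2 gives $\mathcal K\le T_\gamma\bar b$. The first assertion follows from (H.1).

For the second, note that $V_\theta^\pi$ is bounded. Take $q$ proportional to $e^{-(r+\gamma V_\theta^\pi)/\theta}p$, so that (DV) holds with equality. Unrolling the fixed point equation and using (H.1) gives
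$$\int V_\theta^\pi(y)\,p(dy)\ge J^q+\theta\mathcal K-\theta T_\gamma\bar b\ge J^0(\pi)-\frac{9BT_\gamma}\theta-\theta T_\gamma\bar b.$$
Optimizing over $\theta$ gives $\underline J(\pi)\ge J^0(\pi)-6T_\gamma\sqrt{B\bar b}$. By Theorem 3.3 and the first assertion,
$$J_{\mathcal M}(\hat\pi)\ge\underline J(\hat\pi)\ge\underline J(\pi)\ge J_{\mathcal M}(\pi)-12T_\gamma\sqrt{B\bar b}.$$

**Part (b), upper bound.** Regret never exceeds $T_\gamma$, so we may assume $\tau^2T_\gamma\le1/2$. Then $G_\gamma\le2\tau^2T_\gamma$. The last term of (4.1) is at most $\tau^2$, since $-\log(1-x)\le2x$ on $[0,1/2]$. Every policy in $\Pi_1$ thus has penalty at most $2\tau^2T_\gamma$, and part (a) applies.

**Part (b), lower bound.** Let $T=\lceil T_\gamma\rceil$, $n=\lfloor B\rfloor$ and $N=\lceil T_\gamma/n\rceil\le4T_\gamma/B$. Define the logs as follows. Actions are independent $N(0,v)$ variables, and the only observations are the rewards. Starting at time $T$ there are $N$ consecutive blocks of length $n$. At the start of each block a fair coin selects the reward $-1$ or $0$, which is then repeated through the block. All other rewards are zero. Every policy has span at most $B$ and the same naive value $J^0$.

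We construct two compatible models $\mathcal M^+$ and $\mathcal M^-$. Both take $T$ silent steps and then form
$$\eta_j=s_T/\sqrt N+Z'_j-\frac1N\sum_{i=1}^NZ'_i,\qquad j=1,\dots,N,$$
with fresh standard Gaussians $Z'_j$. Under $\beta$, the $\eta_j$ are independent standard Gaussians. In $\mathcal M^\pm$, block $j$ has reward $-\mathbf 1\{\pm\eta_j<0\}$.

For any policy $\pi'$, the $\eta_j$ have the same continuous law in both models. Hence
$$J_{\mathcal M^+}(\pi')+J_{\mathcal M^-}(\pi')=2J^0.$$
In one of the two models, $\pi'$ therefore has value at most $J^0$.

Now run the constant policy $A_t=\pm1$, which belongs to $\Pi_1$, in $\mathcal M^\pm$. By (A.2), $\pm s_T\sim N(m_T,v^T)$, where $m_T=\tau v^{-1/2}\sum_{i<T}v^{i/2}$. Since $\tau\le1$ and $\sqrt v-1\le\tau^2/2$, we have both $m_T\ge\tau T/\sqrt2$ and $m_T\ge v^{T/2}-1$. The mean of $\pm\eta_j$ divided by its standard deviation is therefore
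$$\frac{m_T}{\sqrt{v^T+N-1}}\ge\frac{m_T}{m_T+2\sqrt N}\ge\frac13\min\Big\{1,\tau\sqrt{BT_\gamma/8}\Big\}.$$

Each block thus has reward zero with probability at least $\frac12+c\min\{1,\tau\sqrt{BT_\gamma}\}$, for a universal $c>0$. The blocks have total discounted weight
$$T_\gamma\gamma^T(1-\gamma^{Nn})\ge\frac{1-1/e}{4e}\,T_\gamma.$$
In each model the corresponding constant policy exceeds $J^0$ by at least $c'T_\gamma\min\{1,\tau\sqrt{BT_\gamma}\}$. This proves the lower bound. ∎

## References

Bellemare, M. G., Dabney, W., and Munos, R. (2017), "A distributional perspective on reinforcement learning," *ICML*.

Bennett, A., and Kallus, N. (2024), "Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes," *Operations Research*, 72.

Bruns-Smith, D. (2021), "Model-free and model-based policy evaluation when causality is uncertain," *ICML*.

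Cinelli, C., and Hazlett, C. (2020), "Making sense of sensitivity: Extending omitted variable bias," *Journal of the Royal Statistical Society B*, 82.

Dong, J., Roth, A., and Su, W. J. (2022), "Gaussian differential privacy," *Journal of the Royal Statistical Society B*, 84.

Dupuis, P., and Ellis, R. S. (1997), *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley.

Elia, N. (2004), "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Transactions on Automatic Control*, 49.

Fujimoto, S., and Gu, S. S. (2021), "A minimalist approach to offline reinforcement learning," *NeurIPS*.

Hansen, L. P., and Sargent, T. J. (1995), "Discounted linear exponential quadratic Gaussian control," *IEEE Transactions on Automatic Control*, 40.

Hu, Y., and Wager, S. (2023), "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," *Annals of Statistics*, 51.

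Jin, Y., Ren, Z., and Zhou, Z. (2022), "Sensitivity analysis under the f-sensitivity models: A distributional robustness perspective," arXiv preprint.

Kallus, N., and Zhou, A. (2020), "Confounding-robust policy evaluation in infinite-horizon reinforcement learning," *NeurIPS*.

Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y., and Tewari, A. (2024), "Offline policy evaluation and optimization under confounding," *AISTATS*.

Levine, S., Kumar, A., Tucker, G., and Fu, J. (2020), "Offline reinforcement learning: Tutorial, review, and perspectives on open problems," arXiv:2005.01643.

Li, Y., Han, E., Hu, Y., Zhou, W., Qi, Z., Cui, Y., and Zhu, R. (2025), "Reinforcement learning with continuous actions under unmeasured confounding," arXiv:2505.00304.

Marmarelis, M. G., Haddad, E., Jesson, A., Jahanshad, N., Galstyan, A., and Ver Steeg, G. (2023), "Partial identification of dose responses with hidden confounders," *UAI*.

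Mironov, I. (2017), "Rényi differential privacy," *IEEE Computer Security Foundations Symposium*.

Nair, G. N., and Evans, R. J. (2004), "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM Journal on Control and Optimization*, 43.

Namkoong, H., Keramati, R., Yadlowsky, S., and Brunskill, E. (2020), "Off-policy policy evaluation for sequential decisions under unobserved confounding," *NeurIPS*.

Ortega, P. A., et al. (2021), "Shaking the foundations: Delusions in sequence models for interaction and control," arXiv:2110.10819.

Robins, J. (1986), "A new approach to causal inference in mortality studies with a sustained exposure period," *Mathematical Modelling*, 7.

Schalkwijk, J. P. M., and Kailath, T. (1966), "A coding scheme for additive noise channels with feedback, Part I," *IEEE Transactions on Information Theory*, 12.

Shayevitz, O., and Feder, M. (2011), "Optimal feedback communication via posterior matching," *IEEE Transactions on Information Theory*, 57.

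Shi, C., Uehara, M., Huang, J., and Jiang, N. (2022), "A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes," *ICML*.

Tan, Z. (2023), "Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies," arXiv:2308.15725.

Tennenholtz, G., Shalit, U., and Mannor, S. (2020), "Off-policy evaluation in partially observable environments," *AAAI*.

Xu, Y., Zhu, J., Shi, C., Luo, S., and Song, R. (2023), "An instrumental variable approach to confounded off-policy evaluation," *ICML*.
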